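\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wc}{\overrightarrow{\mathcal{W}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The minimax rate of the Wasserstein correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\pi$ be a probability measure on $[0,1]^m\times[0,1]^d$ with a Lipschitz disintegration $x\mapsto\pi_x$. Its $p$-Wasserstein correlation is the normalised average transport cost between $\pi_x$ and the second marginal. We determine, up to logarithmic factors, the minimax rate for estimating this coefficient from $N$ samples, for all $m,d\ge1$ and all $p\ge 1$. The rate is $N^{-1/D}$, where
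\[
D=\max\Big\{m+2,\ m+\frac{d-1}{p\wedge2},\ \frac{m+d}{p\wedge 2}\Big\}.
\]
For $p=1$ this shows that the exponent obtained by Wiesel is sharp. For $p=2$ and $d\ge5$ we show that the adapted empirical measure is polynomially suboptimal, however its mesh is chosen. The optimal estimator uses many meshes at once. It rests on a geometric fact: up to a function with small Lipschitz constant, a Kantorovich potential on $\R^d$ is determined by data of dimension $d-1$.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that $(X^1,Y^1),\dots,(X^N,Y^N)$ are drawn independently from a law $\pi$ with marginals $\mu$ and $\nu$, and that we want to know how strongly $Y$ depends on $X$. Chatterjee \cite{Cha} called for coefficients that vanish exactly under independence, equal one exactly when $Y$ is a function of $X$, and can be estimated from such a sample. Wiesel \cite{Wie} showed that optimal transport provides coefficients with these extreme values on every Polish space. One averages the $p$-Wasserstein cost between the conditional law $\pi_x$ and $\nu$, and then normalises. The same functional serves as a global sensitivity index for models with multivariate output \cite{BFPS}. We refer to \cite{CL} for a survey, and for its roots in the work of Gini.

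For $p=1$ and Lipschitz kernels on $[0,1]^d\times[0,1]^d$, Wiesel estimated his coefficient by plugging in the adapted empirical measure of \cite{BBBW}. He obtained the rate $N^{-1/3}$ for $d=1$ and, up to a logarithm when $d=2$, the rate $N^{-1/(2d)}$ for $d\ge2$. He also noted that these rates compare unfavourably with those of rank-based coefficients. This leaves open the basic statistical question about the coefficient.

\begin{quote}
How fast can the Wasserstein correlation be estimated? In particular:
\begin{enumerate}[(i)]
\item Is the curse of dimensionality due to the coefficient or to its estimator?
\item Does the answer depend on $p$?
\item Is it optimal to bin the predictor and solve one transport problem per bin?
\end{enumerate}
\end{quote}

In this article we find the minimax exponent for every $p$ and all dimensions of $X$ and $Y$. For $p=1$ Wiesel's exponent cannot be improved. For $p>1$ there are three regimes, and in one of them the response counts as if it had one dimension fewer than it has. For the quadratic coefficient with a scalar predictor, for instance, the rate is $N^{-1/3}$ for all responses of dimension $d\le5$, and $N^{-2/(d+1)}$ beyond. The answer to (iii) is negative.

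\section{Notation and main results}\label{sec:main}

Throughout, $X$ takes values in $[0,1]^m$ and $Y$ in $[0,1]^d$, where $m,d\ge1$. We write $|\cdot|$ for the Euclidean norm and $\rho(\varphi)=\int\varphi\,d\rho$. We fix $p\in[1,\infty)$ and set
\[
q:=p\wedge2,\qquad \W_p^p(\rho,\sigma):=\inf_{\gamma\in\Pi(\rho,\sigma)}\int|y-z|^p\,\gamma(dy,dz),
\]
where $\Pi(\rho,\sigma)$ is the set of couplings of $\rho$ and $\sigma$.

\begin{definition}[\cite{Wie}]
For $\pi\in\Pi(\mu,\nu)$ with disintegration $x\mapsto\pi_x$, let
\[
\theta(\pi):=\int\W_p^p(\pi_x,\nu)\,\mu(dx),\qquad f(\nu):=\iint|y-z|^p\,\nu(dy)\,\nu(dz).
\]
The \emph{$p$-Wasserstein correlation} is $\Wc_p(\pi):=(\theta(\pi)/f(\nu))^{1/p}$, with $0/0:=0$.
\end{definition}

The product coupling shows that $\theta(\pi)\le f(\nu)$, so $\Wc_p(\pi)\in[0,1]$. We work under the regularity condition of \cite{BBBW,Wie}.

\begin{assumption}[Lipschitz kernels]\label{ass}
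Some version of the disintegration satisfies $\W_1(\pi_x,\pi_{x'})\le L|x-x'|$ for all $x,x'\in[0,1]^m$.
\end{assumption}

Let $\mathcal P(L,\kappa)$ be the set of laws that satisfy Assumption \ref{ass} and $\theta(\pi)\ge\kappa$. No densities are assumed, and both marginals are unknown. The constants $c,C>0$ depend at most on $m,d,p,L,\kappa$ and may change from line to line. We write $a\lessapprox b$ if $a\le C(\log N)^Cb$.

\begin{theorem}\label{thm:main}
Let
\[
D:=\max\Big\{m+2,\ m+\frac{d-1}{q},\ \frac{m+d}{q}\Big\}.
\]
\begin{enumerate}[(i)]
\item There is an estimator $\tilde\pi^N$ of $\pi$, depending only on the sample and on $m,d,p$, such that for all $L,\kappa>0$ and all large $N$
\[
\sup_{\pi\in\mathcal P(L,\kappa)}\E\big|\Wc_p(\tilde\pi^N)-\Wc_p(\pi)\big|\le C(\log N)^C\,N^{-1/D}.
\]
\item There are $L_0,\kappa_0>0$, depending only on $m,d,p$, such that for $L\ge L_0$, $0<\kappa\le\kappa_0$ and all large $N$, every estimator $T_N$ satisfies
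\[
\sup_{\pi\in\mathcal P(L,\kappa)}\E\big|T_N-\Wc_p(\pi)\big|\ge\frac{c}{\log N}\,N^{-1/D}.
\]
\end{enumerate}
\end{theorem}

The condition $\theta(\pi)\ge\kappa$ is used only to take the quotient and the $p$-th root. The numerator $\theta(\pi)$ is estimated at the same rate without it. The lower bound holds even if $\mu$ and $\nu$ are known. For $p\ge2$ and $d\ge5$ its proof uses kernels that are Lipschitz in $\W_\infty$. In that range the theorem therefore remains true if $\W_1$ is replaced by $\W_p$ in Assumption \ref{ass}.

Our second result concerns the usual estimators. Cut $[0,1]^m$ into $n^m$ equal cubes and move each $X^i$ to the centre of its cube. Either round the $Y^i$ with the same mesh, or leave them unchanged. Let $\hat\pi^{N,n}$ be the empirical measure of the resulting pairs. The first option gives the adapted empirical measure used in \cite{Wie}. The second gives a partition estimator of the type used in \cite{BFPS}.

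\begin{theorem}\label{thm:plugin}
Let $p=2$, $d\ge5$, $L\ge L_0$ and $0<\kappa\le\kappa_0$. For both options and all large $N$,
\[
\inf_{n\ge1}\ \sup_{\pi\in\mathcal P(L,\kappa)}\E\big|\Wc_2(\hat\pi^{N,n})-\Wc_2(\pi)\big|\ge c\,N^{-1/(D+1/2)}.
\]
\end{theorem}

The rest of the article is organised as follows. Section \ref{sec:disc} relates these results to earlier work and explains the term $d-1$. We construct $\tilde\pi^N$ in Section \ref{sec:est}, derive its rate in Section \ref{sec:rate} and prove the lower bound in Section \ref{sec:low}. Section \ref{sec:out} lists open problems. The proofs of a covering estimate and of Theorem \ref{thm:plugin} are in the appendix.

\section{Discussion and literature review}\label{sec:disc}

We first specialise Theorem \ref{thm:main} to the setting $m=d$ of \cite{Wie}. For $p=1$ we get $D=3$ if $d=1$ and $D=2d$ otherwise. Here the upper bound is Wiesel's, and our contribution is the lower bound. For $p\ge2$ we get
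\[
D=d+2\quad\text{if } d\le5,\qquad D=\frac{3d-1}{2}\quad\text{if }d\ge5,
\]
which is smaller than $2d$ as soon as $d\ge3$. For $1<p<2$, the second term in the definition of $D$ exceeds the third exactly when $m(p-1)>1$.

The approach of \cite{Wie} is to estimate $\pi$ in adapted Wasserstein distance and then use continuity of the coefficient. Ansari and Wiesel \cite{AW} developed it further and obtained the rate $N^{-1/3}$ for large classes of dependence measures of two scalar variables. For efficient estimation of Chatterjee's coefficient, see \cite{DH}. We are not aware of earlier matching bounds for the multivariate Wasserstein correlation.

It is known that a single transport cost can be easier to estimate than the underlying measures. In high dimensions, the empirical value of $\W_p^p$ based on $n$ samples converges at rate $n^{-q/d}$. This is due to \cite{CRLVP} for $p=2$ and to \cite{MNW} in general. Minimax lower bounds appear in \cite{NWR,MNW,KW}. Applying this rate in bins of side $\delta$ suggests the error $\delta+(N\delta^m)^{-2/d}$ for $p=2$, and hence the exponent $m+d/2$. Theorem \ref{thm:plugin} says that the binned plug-in estimator does no better. The true exponent is $m+(d-1)/2$, and the following observation is the reason.

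\begin{lemma}\label{lem:skeleton}
Let $G$ be convex and continuous on $[0,1]^d$. Cut $[0,1]^d$ into cubes of side $\eta$ and let $S$ be the union of their boundaries. Define
\[
F(y)=\max_{z\in[0,1]^d}\big(\langle y,z\rangle-G(z)\big),\qquad F_S(y)=\max_{z\in S}\big(\langle y,z\rangle-G(z)\big).
\]
Then $F-F_S$ is $\sqrt d\,\eta$-Lipschitz.
\end{lemma}

\begin{proof}
Let both functions be differentiable at $y$. Let $z=\nabla F(y)$ be the maximiser for $F(y)$, and let $Q$ be a closed grid cube containing $z$. A segment from $z$ to a point of $S$ meets $\partial Q$, and the concave objective does not increase along it. So the maximum over $S$ is attained on $\partial Q$, which gives $\nabla F_S(y)\in Q$.
\end{proof}

The function $F_S$ depends only on the restrictions of $G$ to about $d/\eta$ hyperplanes. For bounded Lipschitz $G$, Bronshtein's theorem \cite{Bro} shows that about $\eta^{-1}u^{-(d-1)/2}$ bits describe $F_S$ with accuracy $u$, against $u^{-d/2}$ bits for $F$. The conditional mean of $F_S$ can therefore be estimated from a small bin. The remainder $F-F_S$ is complex but flat. Its conditional mean varies slowly with $x$ and can be estimated from a large bin.

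Several of our ingredients come from elsewhere. The fact that transforms over a lower-dimensional set have small entropy is the mechanism behind the lower complexity adaptation of \cite{HSM}. There it is applied to the support of a measure, whereas our set $S$ is artificial. That the singularities of a convex or semiconvex function lie on hypersurfaces is classical \cite{AAC}. Our estimator combines chaining, a telescoping sum as in multilevel Monte Carlo \cite{Gil}, and a minimum distance step as in \cite{Yat}. The lower bound uses the moment matching method of \cite{LNS,CaiLow}.

\section{A multiscale estimator for the Wasserstein correlation}\label{sec:est}

Let $\F$ be the set of functions on $[0,1]^d$ of the form
\begin{equation}\label{eq:pot}
\varphi(y)=\max_{z\in[0,1]^d}\big(\psi(z)-|y-z|^p\big)
\end{equation}
with $\psi$ continuous and $\varphi(0)=0$. These functions are uniformly Lipschitz and uniformly bounded. Set $\|\rho-\sigma\|_\F:=\sup_{\varphi\in\F}|\rho(\varphi)-\sigma(\varphi)|$, so that $\|\rho-\sigma\|_\F\le C\,\W_1(\rho,\sigma)$. By Kantorovich duality, $\W_p^p(\rho,\sigma)$ is the supremum of $\sigma(\psi)-\rho(\varphi)$ over the pairs in \eqref{eq:pot}. Using this in each argument gives
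\begin{equation}\label{eq:dual}
\big|\W_p^p(\rho,\sigma)-\W_p^p(\rho',\sigma')\big|\le\|\rho-\rho'\|_\F+\|\sigma-\sigma'\|_\F .
\end{equation}
The next lemma is the analogue, for this weaker distance, of the continuity theorem in \cite{Wie}.

\begin{lemma}\label{lem:cont}
Let $Q$ range over a finite Borel partition of $[0,1]^m$, and let $x_Q\in Q$. Let $\tilde\pi=\sum_Qw_Q\,\delta_{x_Q}\otimes\rho_Q$, with probability weights $w_Q$ and probability measures $\rho_Q$ on $[0,1]^d$. Put
\[
\mathcal E:=\sum_Q\int_Q\|\rho_Q-\pi_x\|_\F\,\mu(dx)+\sum_Q|w_Q-\mu(Q)|.
\]
Then $|\theta(\tilde\pi)-\theta(\pi)|\le C\mathcal E$. If $\theta(\pi)\ge\kappa$, then also $|\Wc_p(\tilde\pi)-\Wc_p(\pi)|\le C\mathcal E$.
\end{lemma}

\begin{proof}
The second marginal $\tilde\nu=\sum_Qw_Q\rho_Q$ satisfies $\|\tilde\nu-\nu\|_\F\le C\mathcal E$. So the first claim follows from \eqref{eq:dual} and the boundedness of the cost. Taking $\sigma=\sigma'=\delta_z$ in \eqref{eq:dual} and integrating in $z$ gives $|f(\tilde\nu)-f(\nu)|\le2\|\tilde\nu-\nu\|_\F$. If $\mathcal E$ is below a suitable constant, both numerators and both denominators lie in $[\kappa/2,d^{p/2}]$, where $(\theta,f)\mapsto(\theta/f)^{1/p}$ is Lipschitz. Otherwise the second claim holds because both coefficients lie in $[0,1]$.
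\end{proof}

We now extend Lemma \ref{lem:skeleton} to all costs, in the form of a covering estimate. For $\eta,u\in(0,1]$ define
\[
H(\eta,u):=u^{-(d-1)/q}\,\min\big\{\eta^{-1/(q-1)},\,u^{-1/q}\big\}\quad\text{if }p>1,
\]
and $H(\eta,u):=u^{-d}$ if $p=1$. Note that $H\ge1$ and that $H$ is nonincreasing in both arguments.

\begin{proposition}\label{prop:cover}
Let $\eta,u\in(0,1]$ and $\Lambda=\log(e/u)$. The set $\F$ can be partitioned into at most $\exp(C\Lambda^2H(\eta,u))$ classes such that, for $\varphi,\tilde\varphi$ in the same class, $\Delta=\varphi-\tilde\varphi$ satisfies
\[
|\Delta(y)-\Delta(y')|\le C\Lambda^C\eta\,|y-y'|+Cu\qquad\text{for all }y,y'\in[0,1]^d.
\]
The constants depend only on $d$ and $p$.
\end{proposition}

Such a bound yields a splitting. Suppose that $\Delta(0)=0$ and $|\Delta(y)-\Delta(y')|\le\eta'|y-y'|+u'$. The function $\inf_{y'}(\Delta(y')+\eta'|\cdot-y'|)$ is $\eta'$-Lipschitz and lies between $\Delta-u'$ and $\Delta$. Subtracting its value at $0$ gives
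\begin{equation}\label{eq:split}
\Delta=l+g,\qquad \mathrm{Lip}(l)\le\eta',\quad l(0)=0,\quad\|g\|_\infty\le2u'.
\end{equation}

We can now build the estimator. Let $\eps=2^{-K}$, where the integer $K$ is chosen so that $N^{-1/D}\le\eps<2N^{-1/D}$. For $0\le j,k\le K$ put $\eta_j=2^{-j}$ and $u_k=2^{-k}$.

\emph{Decomposing the potentials.} For $k\ge1$, apply Proposition \ref{prop:cover} to $(\eta_j,u_k)$ and fix one representative in each class. Let $R_{j,k}\varphi$ be the representative of $\varphi$, and let $R_{j,0}\varphi=0$. Split $R_{j,k}\varphi-R_{j,k-1}\varphi$ as in \eqref{eq:split}, with $\eta'\lessapprox\eta_j$ and $u'\le Cu_k$ not depending on $\varphi$. For $k=1$ this is possible because $\F$ is bounded. Call the bounded part $g_{j,k}^\varphi$. It depends only on the two representatives, so
\begin{equation}\label{eq:links}
\|g^\varphi_{j,k}\|_\infty\le Cu_k,\qquad\log\#\{g_{j,k}^\varphi:\varphi\in\F\}\lessapprox H(\eta_j,u_k).
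\end{equation}
Set $\varphi_j:=\sum_{k=1}^Kg_{j,k}^\varphi$ and $\varphi_{-1}:=0$. Splitting $\varphi-R_{j,K}\varphi$ as well, and adding up the $K+1$ Lipschitz parts, we find
\begin{equation}\label{eq:rest}
\varphi-\varphi_j=l+g,\qquad\mathrm{Lip}(l)\lessapprox2^{-j},\quad l(0)=0,\quad\|g\|_\infty\le C\eps.
\end{equation}
This also holds for $j=-1$, with $l=\varphi$.

\emph{One mesh for each piece.} Let $\mathcal Q_j$ be the partition of $[0,1]^m$ into dyadic cubes of side $\eps/\eta_j$, and let $Q_j(x)$ be the cube containing $x$. Let $N_Q$ be the number of $i$ with $X^i\in Q$. Let $\hat\pi_Q$ be the empirical measure of the corresponding $Y^i$, or $\delta_0$ if $N_Q=0$. We estimate $\pi_x(\varphi)$ by
\[
\hat L_x(\varphi):=\sum_{j=0}^K\hat\pi_{Q_j(x)}(\varphi_j-\varphi_{j-1}).
\]

\emph{Returning to a measure.} Fix a finite ordered set of probability measures on $[0,1]^d$ that is $\eps$-dense for $\W_1$. Let $\tilde\pi_x$ be its first element $\rho$ that minimises $\sup_{\varphi\in\F}|\rho(\varphi)-\hat L_x(\varphi)|$. This choice is measurable, since $(\varphi_0,\dots,\varphi_K)$ takes finitely many values. It depends on $x$ only through $Q_0(x)$. With $x_Q$ the centre of $Q$, define
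\[
\tilde\pi^N:=\sum_{Q\in\mathcal Q_0}\frac{N_Q}{N}\,\delta_{x_Q}\otimes\tilde\pi_{x_Q}.
\]

\section{Convergence rates of the multiscale estimator}\label{sec:rate}

The main estimate concerns the whole kernel. By \eqref{eq:dual}, it controls the conditional transport costs to all target measures at once.

\begin{theorem}\label{thm:kernel}
Under Assumption \ref{ass},
\[
\E\int\|\tilde\pi_x-\pi_x\|_\F\,\mu(dx)\lessapprox N^{-1/D}.
\]
\end{theorem}

\begin{proof}
By the choice of $\tilde\pi_x$,
\[
\|\tilde\pi_x-\pi_x\|_\F\le2\sup_{\varphi\in\F}|\hat L_x(\varphi)-\pi_x(\varphi)|+C\eps.
\]
For $\mu(Q)>0$ let $\pi_Q$ be the law of $Y$ given $X\in Q$. With $f_j=\varphi_j-\varphi_{j-1}$ we have, for $\mu$-almost every $x$,
\[
\hat L_x(\varphi)-\pi_x(\varphi)=\sum_{j=0}^K(\hat\pi_{Q_j(x)}-\pi_{Q_j(x)})(f_j)+\sum_{j=0}^K(\pi_{Q_j(x)}-\pi_x)(f_j)-\pi_x(\varphi-\varphi_K).
\]

\emph{Bias.} By \eqref{eq:rest}, $\|\varphi-\varphi_K\|_\infty\lessapprox\eps$, and $f_j$ is within $C\eps$ of a function with Lipschitz constant $\lessapprox\eta_j$. Assumption \ref{ass} and convexity of $\W_1$ give $\W_1(\pi_{Q_j(x)},\pi_x)\le L\sqrt m\,\eps/\eta_j$. So the last two terms are $\lessapprox\eps$ in absolute value, uniformly in $\varphi$.

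\emph{Stochastic error.} Given $N_Q\ge1$, the measure $\hat\pi_Q$ is the empirical measure of $N_Q$ independent draws from $\pi_Q$. Hoeffding's maximal inequality and \eqref{eq:links} yield
\[
\E\Big[\sup_{\varphi\in\F}|(\hat\pi_Q-\pi_Q)(f_j)|\ \Big|\ N_Q\Big]\lessapprox\sum_{k=1}^Ku_k\sqrt{\frac{H(\eta_j,u_k)}{N_Q\vee1}}.
\]
This also holds for $N_Q=0$, because $H\ge1$. Since $N_Q$ is binomial, $\E(N_Q\vee1)^{-1}\le2/(N\mu(Q))$. By the Cauchy--Schwarz inequality,
\[
\sum_{Q\in\mathcal Q_j}\mu(Q)\,\E(N_Q\vee1)^{-1/2}\le\sqrt{2(\eta_j/\eps)^m/N}.
\]
As $N\ge\eps^{-D}$, the theorem follows once we show that
\begin{equation}\label{eq:triangle}
u^2\eta^mH(\eta,u)\le\eps^{m+2-D}\qquad\text{for all }\eta,u\in[\eps,1].
\end{equation}

For $p=1$ the left side is at most $\max\{1,\eps^{2-d}\}$, as required. Let $p>1$. For fixed $u$, the left side increases in $\eta$ up to $\eta=u^{1-1/q}$. On the remaining region $u^{1-1/q}\le\eta\le1$ it is a monomial, and this region is a triangle in logarithmic coordinates. The maximum is thus attained at one of the vertices
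\[
(\eta,u)=(1,1),\qquad(1,\eps),\qquad(\eps^{1-1/q},\eps).
\]
The values there are $\eps^{m+2-D'}$ with $D'=m+2$, $D'=m+(d-1)/q$ and $D'=(m+d)/q$ respectively. This proves \eqref{eq:triangle}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Since $D\ge m+2$,
\[
\E\sum_{Q\in\mathcal Q_0}|N_Q/N-\mu(Q)|\le\sqrt{\eps^{-m}/N}\le\eps.
\]
Now combine Lemma \ref{lem:cont} with Theorem \ref{thm:kernel}.
\end{proof}

\section{Lower bounds for the Wasserstein correlation}\label{sec:low}

We give one family of laws for each term in $D$. All three have the following form.

Fix an integer $n\ge1$ and let $\delta=1/(4n)$. Let $\mu$ be uniform on the union of the slabs $\{x_1\le1/4\}$ and $\{x_1\ge3/4\}$ of $[0,1]^m$. Cut the left slab into cubes $Q$ of side $\delta$, and cut each $Q$ parallel to a face into two halves $Q^+,Q^-$. Let $b(x)=\pm\,\mathrm{dist}(x,\partial Q^\pm)/\delta$ on $Q^\pm$.

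Take a finite set $\A\subset[0,1]^d$, and functions $\omega\ge0$ and $\zeta$ on the left slab with $|\zeta|\le\gamma\le1$. The parameter is an array $t=(t_{Q,a})$ with entries in $[-1,1]$, indexed by the cubes $Q$ and the points $a\in\A$. For $x\in Q$ let $\pi^t_x$ be the law of $A+\xi\,\omega(x)e_1$. Here $e_1$ is the first unit vector, $A$ is uniform on $\A$, and $\xi\in\{0,1\}$ satisfies
\[
P(\xi=1\mid A=a)=\alpha_a(x):=\tfrac12\big(1+\zeta(x)\,t_{Q,a}\big).
\]
The three choices are:
\begin{enumerate}[(a)]
\item $\A=\{0\}$, $\omega=1$, $\zeta=\delta b$ and $\gamma=\delta$.
\item $\omega=1/(2n-1)$, $\A=\{0,2\omega,\dots,(2n-2)\omega\}^d$, $\zeta=b$ and $\gamma=1$.
\item For $p>1$ and $d\ge2$: $\A=\{0\}\times(s\Z\cap[0,1])^{d-1}$, $\omega=\delta|b|$, $\zeta=\mathrm{sign}(b)$ and $\gamma=1$. Here $s=C_1\delta^{1/q}$, with a large constant $C_1$ depending on $p$.
\end{enumerate}

For $x_1>1/4$ the kernel does not depend on $t$. In cases (a) and (b), let $\rho_0$ be uniform on $\A\cup(\A+\omega e_1)$ and set
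\[
\pi^t_x(dy)=\big(1+\beta(x_1)(2y_1-1)\big)\rho_0(dy).
\]
Here $\beta:[0,1]\to[-1,1]$ is a fixed nonzero Lipschitz function that vanishes on $[0,3/4]$ and has integral zero. In case (c), let $\pi^t_x$ be the law of $A+\min\{1,2x_1-1/2\}e_1$. Finally, let $\pi^t(dx,dy)=\mu(dx)\pi^t_x(dy)$.

\begin{lemma}\label{lem:family}
In each case the second marginal $\nu$ of $\pi^t$ does not depend on $t$, and $\pi^t\in\mathcal P(L_0,\kappa_0)$ for constants $L_0,\kappa_0>0$ depending only on $m,d,p$. If $\bar t$ denotes the average of the numbers $|t_{Q,a}|$, then
\[
\theta(\pi^t)=\theta_0+\eps_n\bar t+R(t),
\]
where $\theta_0$ and $\eps_n$ do not depend on $t$. We have $\eps_n\asymp\delta$ in cases (a) and (c), and $\eps_n\asymp\delta^p$ in case (b). Moreover $R=0$ in cases (a) and (b), and $0\le R\le\delta^p$ in case (c).
\end{lemma}

\begin{proof}
The reflection exchanging $Q^+$ and $Q^-$ preserves $\omega$ and reverses the sign of $\zeta$. So $\nu$ does not depend on $t$. The kernel is $C$-Lipschitz on each half-cube and on $\{x_1\ge1/4\}$, and it takes one common value on all boundaries of half-cubes. It is therefore $C$-Lipschitz on $[0,1]^m$. In case (c) this holds even for $\W_\infty$, since within each piece the atoms move and their weights stay fixed.

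\emph{Cases (a) and (b).} Here $\nu=\rho_0$, under which $y_1$ has mean $1/2$ and variance at least $1/12$. On the right slab, comparing means gives $\W_p(\pi_x^t,\nu)\ge|\beta(x_1)|/6$. Hence $\theta(\pi^t)\ge c$. Distinct points of the support of $\nu$ are at least $\omega$ apart, so for $x\in Q$ it is optimal to move the excess mass within each pair $\{a,a+\omega e_1\}$. Thus
\[
\W_p^p(\pi_x^t,\nu)=\frac{\omega^p|\zeta(x)|}{2|\A|}\sum_{a}|t_{Q,a}|,
\]
and integration gives the claim.

\emph{Case (c).} Call $y_1$ the height, and call $a+[0,1]e_1$ the column over $a$. Both $\pi_x^t$ and $\nu$ give mass $1/|\A|$ to each column. Under $\nu$, half of this mass is at height $1$ (the top) and half is at heights in $[0,\delta]$ (the bottom). On the right slab $\pi_x^t$ is carried by the top, so $\theta(\pi^t)\ge c$.

Fix $x\in Q$ and let $\Gamma=1-(1-\omega(x))^p$, so that $\omega(x)\le\Gamma\le p\,\omega(x)$. We claim that
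\begin{equation}\label{eq:column}
0\le\W_p^p(\pi_x^t,\nu)-\Big(\frac12-\frac{\Gamma}{|\A|}\sum_a\min\{\alpha_a(x),\tfrac12\}\Big)\le\delta^p.
\end{equation}
For the upper bound, send half of the mass of each column to its top, using mass at height $\omega(x)$ first. The remaining mass moves by at most $\delta$.

For the lower bound we construct $U$ on the support of $\pi_x^t$ and $V$ on the support of $\nu$ with $U(y)+V(z)\le|y-z|^p$. In each column we use the following values.
\[
\begin{array}{l|cccc}
&U\text{ at height }0&U\text{ at height }\omega(x)&V\text{ at the bottom}&V\text{ at the top}\\\hline
\alpha_a\le\frac12&0&-\Gamma&0&1\\
\alpha_a>\frac12,\ p\ge2&0&0&0&1-\Gamma\\
\alpha_a>\frac12,\ p<2&-\Gamma&-\Gamma&\Gamma&1
\end{array}
\]
The constraint holds within each column, and $\pi_x^t(U)+\nu(V)$ equals the bracket in \eqref{eq:column}. Now let $y$ and $z$ lie in different columns.

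Suppose $p\ge2$. If $z$ is at the bottom, then $U(y)+V(z)\le0$. If $z$ is at the top, then
\[
U(y)+V(z)\le(1-y_1)^p+\Gamma\le\big((1-y_1)^2+s^2\big)^{p/2}\le|y-z|^p
\]
for large $C_1$, because $s^2=C_1^2\delta$, $\Gamma\le p\delta$ and $y_1\le1/4$.

Suppose $p<2$. If $z$ is at the top, then $U(y)+V(z)\le(1-y_1)^p\le|y-z|^p$. If $z$ is at the bottom, then $U(y)+V(z)\le\Gamma\le s^p\le|y-z|^p$ for large $C_1$. This proves \eqref{eq:column}.

Finally, $\min\{\alpha_a,1/2\}$ equals $1/2$ on one half of $Q$ and $(1-|t_{Q,a}|)/2$ on the other, while $\Gamma$ is symmetric under the reflection. Integrating \eqref{eq:column} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Fix one of the three cases. The event $\{X\in Q,\,A=a\}$ has probability $\tau=2\delta^m/|\A|$. In cases (a), (b) and (c) respectively, $\tau\gamma^2$ is of order $\delta^{m+2}$, $\delta^{m+d}$ and $\delta^{m+(d-1)/q}$. Let $n$ be the least integer with $N\tau\gamma^2\le1$. Then $\eps_n$ is of order
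\[
N^{-1/(m+2)},\qquad N^{-p/(m+d)},\qquad N^{-1/(m+(d-1)/q)}
\]
respectively, and the number of pairs $(Q,a)$ lies between $N^c$ and $CN$. One of the available cases gives $\eps_n\asymp N^{-1/D}$. Indeed, the third term of $D$ is at most the second if $p\ge2$, and the second is at most one of the others if $p=1$ or $d=1$.

We use \cite[Lemma 1]{CaiLow}, together with Bernstein's estimate for the polynomial approximation of $|t|$ quoted there. For every even $k\ge2$ there are probability measures $\sigma_0,\sigma_1$ on $[-1,1]$ with equal moments up to order $k$ such that $\int|t|\,d\sigma_1-\int|t|\,d\sigma_0\ge c/k$. Take $k=2\lceil\log N\rceil$. Let $P_\ell$ be the law of the sample when the $t_{Q,a}$ are drawn independently from $\sigma_\ell$.

To bound the total variation distance between $P_0$ and $P_1$, we may reveal $A^i$ and $\xi^i$ for the observations in the left slab. Those in the right slab carry no information on $t$. Condition on the $X^i$ and $A^i$, whose law does not depend on $t$. The signs $2\xi^i-1$ belonging to different pairs $(Q,a)$ are then independent. If $I$ is the set of observations of one pair, the density of their signs with respect to the uniform law is
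\[
\sum_{J\subseteq I}\Big(\int t^{|J|}\,d\sigma_\ell\Big)\prod_{i\in J}\zeta(X^i)(2\xi^i-1).
\]
By Parseval's identity, the total variation distance between these two laws is at most $\big(\sum_{j>k}\binom{|I|}{j}\gamma^{2j}\big)^{1/2}$. Since $\E\binom{|I|}{j}\le(N\tau)^j/j!$, summing over the pairs gives
\[
\mathrm{TV}(P_0,P_1)\le CN\Big(\sum_{j>k}\frac1{j!}\Big)^{1/2}\longrightarrow0 .
\]

By Chebyshev's inequality and Lemma \ref{lem:family}, under the prior $\sigma_\ell$ we have
\[
\theta(\pi^t)=\theta_0+\eps_n\int|t|\,d\sigma_\ell+o_P(\eps_n/\log N).
\]
The two centres are at least $c\,\eps_n/\log N$ apart. Since $\mathrm{TV}(P_0,P_1)\to0$, every estimator of $\theta$ errs by a third of this distance with probability at least $1/2-o(1)$ under one of the priors.

Finally, we may assume $T_N\in[0,1]$. As $\nu$ does not depend on $t$, the statistic $f(\nu)T_N^p$ is an estimator of $\theta(\pi^t)$, and its error is at most $C|T_N-\Wc_p(\pi^t)|$. The claim follows.
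\end{proof}

\section{Outlook}\label{sec:out}

Theorem \ref{thm:main} determines the exponent, but not the power of the logarithm. It also excludes laws close to independence, where for $p>1$ taking the root $\theta^{1/p}$ changes the problem. For a single transport cost that regime is studied in \cite{KW}.

Our estimator is built from nets of exponential size, and we do not claim that it is practical. By Theorem \ref{thm:plugin}, tuning the mesh of the usual estimator is no substitute for it. It would be valuable to know whether the rate $N^{-1/D}$ can be reached in polynomial time.

\appendix
\section{Remaining proofs}

\begin{proof}[Proof of Proposition \ref{prop:cover}]
We attach a finite record to each $\varphi\in\F$, and put two functions in the same class when their records agree. The \emph{cost} of a record is the logarithm of the number of its possible values. For $p=1$ we record the values of $\varphi$ on a grid of mesh $u$, rounded to multiples of $u$. This proves the claim in that case, so let $p>1$.

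\emph{Step 1: Regularisation.} Let $h(v)$ be $|v|^p$ multiplied by a fixed smooth, compactly supported function equal to one on $\{|v|\le\sqrt d\}$. Then $\nabla h$ is bounded and H\"older continuous of order $q-1$. For each $\varphi$ fix a function $\psi$ in \eqref{eq:pot}. Additive constants do not affect the claim, so we normalise by $\max\psi=0$ instead of $\varphi(0)=0$. We extend $\varphi$ to $\R^d$ by $\varphi(y)=\max_{z\in[0,1]^d}(\psi(z)-h(y-z))$.

For $s\in(0,1]$, let $h_s$ be the convolution of $h$ with an even smooth mollifier at scale $s$. Then
\[
\|h_s-h\|_\infty\le Cs^q,\qquad\|\nabla^2h_s\|_\infty\le\lambda/2,\qquad\text{where }\lambda:=C_0s^{q-2},
\]
for a suitable $C_0\ge1$. Define $\varphi^s$ like $\varphi$, with $h_s$ in place of $h$. It is $C$-Lipschitz, vanishes outside a fixed ball and satisfies $\|\varphi^s-\varphi\|_\infty\le Cs^q$. The function $F=\varphi^s+\lambda|\cdot|^2/2$ is $\lambda/2$-strongly convex. Let $F^*$ be its Legendre transform, and consider the Moreau envelope
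\[
\Psi(z):=\min_{y\in\R^d}\Big(\varphi^s(y)+\frac\lambda2|y-z|^2\Big)=\frac\lambda2|z|^2-F^*(\lambda z).
\]
The minimiser $M(z)=\nabla F^*(\lambda z)$ is a monotone, $2$-Lipschitz function of $z$. Hence $\nabla\Psi(z)=\lambda(z-M(z))$ is $3\lambda$-Lipschitz. Since $F^{**}=F$,
\begin{equation}\label{eq:inv}
\varphi^s(y)=\max_{z\in\R^d}\Big(\Psi(z)-\frac\lambda2|y-z|^2\Big).
\end{equation}
The objective in \eqref{eq:inv} is concave in $z$, and its maximisers are the points with $M(z)=y$.

Let $y=M(z)$ and $g=\nabla\Psi(z)$. Then $g\in\partial F(y)-\lambda y$, so $g$ is a convex combination of limits of gradients of $\varphi^s$ at points tending to $y$. It follows that $|\nabla\Psi|\le C$, that $|z-M(z)|\le C$, and that $\Psi$ vanishes outside a fixed ball. It also follows that
\[
\varphi^s(y')\ge\varphi^s(y)+\langle g,y'-y\rangle-C|y'-y|^q\qquad\text{for all }y'.
\]
Indeed, this holds at points of differentiability because $\nabla h_s$ is uniformly H\"older, and it is preserved under limits and convex combinations. Add the same inequality for $y'=M(z')$ and $g'=\nabla\Psi(z')$, with the roles of the points exchanged. Since $z-z'=y-y'+(g-g')/\lambda$ and $|y-y'|\le2|z-z'|$, we obtain
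\begin{equation}\label{eq:mono}
\langle\nabla\Psi(z)-\nabla\Psi(z'),z-z'\rangle\ge-C|z-z'|^q.
\end{equation}

\emph{Step 2: The full record.} To \emph{store} $\Psi$ at a point means to record its value with accuracy $s^q$ and its gradient with accuracy $s^{q-1}$. This costs $C\log(e/s)$. As $\lambda s^2=C_0s^q$, it determines $\Psi$ up to $Cs^q$ within distance $s$ of the point. The \emph{full record at scale $s$} stores $\Psi$ on an $s$-net of the fixed ball. It costs $Cs^{-d}\log(e/s)$. By \eqref{eq:inv}, two functions with the same full record satisfy $\|\varphi-\tilde\varphi\|_\infty\le Cs^q$.

Put $s_*=\eta^{1/(q-1)}$. If $u^{1/q}\ge s_*$, the full record at scale $u^{1/q}$ proves the proposition. In Steps 3 and 4 we fix $s\le s_*$ and set
\[
r:=\eta s^{2-q},\qquad\text{so that}\qquad s\le r\le1,\quad\lambda r=C_0\eta.
\]

\emph{Step 3: There are few rough cubes.} For a unit vector $v$ let
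\[
\Xi(z,v):=\langle\nabla\Psi(z+8rv)-\nabla\Psi(z),v\rangle.
\]
Call $z$ \emph{rough} if $\Xi(z,v)\ge4\lambda r$ for some $v$. Call a closed cube of the grid $r\Z^d$ rough if it contains a rough point. We claim that there are at most $Cs_*^{-1}r^{-(d-1)}$ rough cubes.

The set $E_v=\{z:\Xi(z,v)\ge2\lambda r\}$ lies in a fixed ball. Consider a line $z+\R v$ and put $G(t)=\langle\nabla\Psi(z+tv),v\rangle$. This function is bounded, and \eqref{eq:mono} gives $G(t)-G(t')\le C(t'-t)^{q-1}$ for $t\le t'$. Suppose that $z+t_iv\in E_v$ for $i=1,\dots,n$, with $t_{i+1}\ge t_i+8r$. Telescoping and using concavity of $t\mapsto t^{q-1}$, we get
\[
2nC_0\eta\le\sum_{i=1}^n\big(G(t_i+8r)-G(t_i)\big)\le C+C\sum_{i=1}^{n-1}(t_{i+1}-t_i)^{q-1}\le Cn^{2-q}.
\]
Hence $n\le C/s_*$. Taking a maximal such family shows that $E_v$ meets the line in length at most $Cr/s_*$. By Fubini's theorem, $E_v$ has volume at most $Cr/s_*$.

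Since $\nabla\Psi$ is $3\lambda$-Lipschitz, $|\Xi(z',v')-\Xi(z,v)|\le2\lambda r$ whenever $|z'-z|\le r/27$ and $|v'-v|\le1/27$. Fix a finite $1/27$-net of the unit sphere. Every rough point is then the centre of a ball of radius $r/27$ contained in $E_{v'}$ for some $v'$ in the net. Choose one such ball for each rough cube. These balls have bounded overlap, and comparing volumes proves the claim.

\emph{Step 4: The skeleton record.} Let $S$ be the union of the boundaries of the rough cubes. The \emph{skeleton record at scale $s$} lists the rough cubes, and stores $\Psi$ on a fixed $s$-net of the boundary of each. Each net has at most $C(r/s)^{d-1}$ points, and there are at most $Cr^{-d}$ candidate cubes. By Step 3 the cost is at most
\begin{equation}\label{eq:cost}
Cs_*^{-1}s^{-(d-1)}\log(e/s).
\end{equation}
Let $\varphi,\tilde\varphi$ have the same skeleton record. They share the set $S$, and $|\Psi-\tilde\Psi|\le Cs^q$ on $S$. Put $\Delta^s=\varphi^s-\tilde\varphi^s$, and suppose that for some $A\ge1$
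\begin{equation}\label{eq:hyp}
|\Delta^s(y)-\Delta^s(y')|\le A\eta\,(|y-y'|+r)\qquad\text{for all }y,y'\in\R^d.
\end{equation}
We claim that, with $C$ independent of $A$,
\begin{equation}\label{eq:concl}
|\Delta^s(y)-\Delta^s(y')|\le CA\eta\,|y-y'|+Cs^q\qquad\text{for all }y,y'\in\R^d.
\end{equation}
This is clear if $|y-y'|\ge r$. So it suffices to prove it for $y,y'$ in a ball $B$ of radius $r$. Let $y_0$ be its centre and let $2B$ be the concentric ball of radius $2r$. Put $Z=M^{-1}(2B)$ and $\tilde Z=\tilde M^{-1}(2B)$.

Suppose first that one of these sets, say $Z$, has diameter at most $16r$. Where it exists, $\nabla\varphi^s(y)=\lambda(z-y)$ with $M(z)=y$. So $\nabla\varphi^s$ varies by at most $20\lambda r$ on $2B$, and there is a linear function $l$ such that $\varphi^s-l$ is $C\eta$-Lipschitz on $2B$. By \eqref{eq:hyp}, the convex function $\tilde\varphi^s-l+\lambda|\cdot-y_0|^2/2$ has oscillation at most $CA\eta r$ on $2B$. It is therefore $CA\eta$-Lipschitz on $B$. The same then holds for $\tilde\varphi^s-l$ and for $\Delta^s$, which gives \eqref{eq:concl}.

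Suppose now that both diameters exceed $16r$. For each $z\in Z$ there is $z'\in Z$ with $|z'-z|>8r$. Let $v=(z'-z)/|z'-z|$. By monotonicity of $M$,
\[
\langle M(z+8rv)-M(z),v\rangle\le\langle M(z')-M(z),v\rangle\le4r.
\]
Hence $\Xi(z,v)\ge4\lambda r$, and every point of $Z$ is rough. Define
\[
\varphi_S(y):=\max_{z\in S}\Big(\Psi(z)-\frac\lambda2|y-z|^2\Big).
\]
For $y\in B$, a maximiser in \eqref{eq:inv} lies in a rough cube. By concavity, as in Lemma \ref{lem:skeleton}, the maximum over $S$ is attained on the boundary of that cube. Thus $|\nabla\varphi^s-\nabla\varphi_S|\le\sqrt d\,\lambda r$ almost everywhere on $B$, and $\varphi^s-\varphi_S$ is $C\eta$-Lipschitz on $B$. The same holds for $\tilde\varphi^s-\tilde\varphi_S$. Since $\|\varphi_S-\tilde\varphi_S\|_\infty\le Cs^q$, we obtain \eqref{eq:concl} again.

\emph{Step 5: Iteration.} Let $s_0=u^{1/q}<s_*$. Define $s_{k+1}$ by $s_{k+1}^q=\eta r_k$, where $r_k=\eta s_k^{2-q}$. Equivalently,
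\[
s_{k+1}/s_*=(s_k/s_*)^{(2-q)/q}.
\]
As $0\le(2-q)/q<1$, the sequence increases towards $s_*$. The first index $J$ with $s_J\ge s_*/2$ satisfies $J\le C(1+\log\Lambda)$. We use the full record at scale $s_J$ and the skeleton records at scales $s_0,\dots,s_{J-1}$. By Step 2 and \eqref{eq:cost}, the total cost is at most
\[
C(J+1)\Lambda\,s_*^{-1}s_0^{-(d-1)}\le C\Lambda^2H(\eta,u).
\]

Let $\varphi,\tilde\varphi$ share all these records, and put $\Delta=\varphi-\tilde\varphi$. We show by downward induction on $k$ that
\[
|\Delta(y)-\Delta(y')|\le A_k\eta\,|y-y'|+C_2s_k^q\qquad\text{for all }y,y'\in\R^d,
\]
with a fixed $C_2$, with $A_J=1$, and with $1\le A_k\le CA_{k+1}$. For $k=J$ this is Step 2. Assume it for $k+1$. Since $\|\Delta^{s_k}-\Delta\|_\infty\le Cs_k^q$ and $s_k^q\le s_{k+1}^q=\eta r_k$, condition \eqref{eq:hyp} holds at scale $s_k$ with $A=A_{k+1}+C_2+C$. Then \eqref{eq:concl} gives the statement for $k$, because its second term does not depend on $A$. Finally $A_0\le C^J\le C'\Lambda^{C'}$ and $s_0^q=u$, which completes the proof.
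\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plugin}]
Here $D+1/2=m+d/2$. We may take $L_0\ge1$ and $\kappa_0\le1/12$. Let $\mathcal R$ be the maximal risk for mesh $1/n$.

First take family (a) of Section \ref{sec:low}, with the same $n$ and with $t\equiv0$ or $t\equiv1$. Each cube of that construction lies in one bin, and $\zeta$ integrates to zero over it. So the binned sample has the same law for both parameters. By Lemma \ref{lem:family} the two coefficients differ by at least $c/n$. Hence $\mathcal R\ge c/n$, and we may assume $n\ge4$.

Next keep the same $\mu$. Let $\pi_x$ be uniform on the half $\{y_1\le1/2\}$ of $[0,1]^d$ for $x$ in the left slab, and uniform on $\{y_1\ge1/2\}$ for $x$ in the right slab. In between, interpolate by translation. This kernel is $1$-Lipschitz, $\nu$ is uniform, and $\theta(\pi)=1/12$. With $Tz=(z_1/2,z_2,\dots,z_d)$ we have
\[
|y-z|^2=|y-Tz|^2+(y_1-z_1/2)^2-y_1^2+z_1^2/2.
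\]
Therefore, for all $\rho$ and $\sigma$,
\begin{equation}\label{eq:gap}
\W_2^2(\rho,\sigma)\ge\int\mathrm{dist}(Tz,\mathrm{supp}\,\rho)^2\,\sigma(dz)-\rho(y_1^2)+\tfrac12\sigma(z_1^2).
\end{equation}

Let $\hat\nu$ be the empirical measure of the $Y^i$. If the responses are not rounded, the numerator of the estimator is $\hat\theta=\sum_Q(N_Q/N)\,\W_2^2(\hat\pi_Q,\hat\nu)$, where $Q$ runs over the bins. No bin meets both slabs. Apply \eqref{eq:gap} to the bins on the left, and its mirror image under $y_1\mapsto1-y_1$ to those on the right. The last two terms contribute $1/12+O(1/N)$ to $\E\hat\theta$.

For the first term, condition on $X^1,\dots,X^N$. If $X^j\notin Q$, then $TY^j$ is independent of $\hat\pi_Q$ and has density at most $4$. By a volume bound, its expected squared distance to the $N_Q$ atoms of $\hat\pi_Q$ is at least $cN_Q^{-2/d}$. The same holds for the mirror image of $T$. Writing $Q^i$ for the bin of $X^i$, we obtain
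\[
\E\hat\theta-\theta(\pi)\ge\frac{c}{N^2}\sum_{i\ne j}\E\Big[\mathbf 1_{\{X^j\notin Q^i\}}N_{Q^i}^{-2/d}\Big]-\frac CN\ge c\,(1+Nn^{-m})^{-2/d}-\frac CN.
\]
The last step uses Jensen's inequality, together with $P(X^j\notin Q^i)\ge1/2$ and $\E[N_{Q^i}\mid X^i,X^j]\le2+2Nn^{-m}$.

Rounding the responses changes the numerator and the denominator by at most $C/n$, and $\E|f(\hat\nu)-f(\nu)|\le CN^{-1/2}$. Since $\theta=f\cdot\Wc_2^2$, both options satisfy
\[
\E|\hat\theta-\theta(\pi)|\le C\big(\mathcal R+1/n+N^{-1/2}\big).
\]
Combining this with $\mathcal R\ge c/n$ gives
\[
C\big(\mathcal R+N^{-1/2}\big)\ge\frac1n+(1+Nn^{-m})^{-2/d}\ge c\,N^{-1/(m+d/2)}.
\]
As $m+d/2>2$, the term $N^{-1/2}$ is negligible for large $N$.
\end{proof}

\end{document}
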